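# Surrogate duality for robust optimization with connected violation sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust quasiconvex optimization problems whose convex constraints need not be concave in the uncertain parameter. We assume the Slater condition, that each uncertainty set is compact, connected and triangulable, and that the scenarios in which a decision violates a constraint always form a connected set. For constraints differentiable in the $n$ decision variables, we prove that the least number of scenarios per constraint which guarantees surrogate duality is exactly $\lceil \min\{n,h\}/2\rceil$, where $h$ is the Hadwiger number of the uncertainty set. Thus two scenarios suffice for planar uncertainty, and four for uncertainty on a torus, however large $n$ is. Without differentiability, the exact number is $\lceil n/2\rceil$ on every such uncertainty set of dimension at least two.

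Keywords: robust optimization, quasiconvex programming, surrogate duality, two-piece property, graph minors

## 1. Introduction

A robust optimization problem asks for a decision that is feasible in every scenario of an uncertainty set. Its duality theory rests on the fact that one well-chosen scenario per constraint can often replace all the others ([4, 11, 20]). Suzuki, Kuroiwa and Lee [18] proved that this form of surrogate duality holds for all upper semicontinuous quasiconvex objectives exactly when a certain cone is closed and convex. Convexity of such cones is usually obtained from concavity in the uncertain parameter. Without concavity, the general results come from the theorems of Helly and Carathéodory, and they allow as many scenarios as there are decision variables ([5, 15]).

Many nonconcave functions still have connected upper level sets (see [19]). Moreover, in Example 4 of [18], where the cone is not convex, the scenarios that reject a decision can form two separate intervals. This suggests a question: *if these violation sets are always connected, how many scenarios does surrogate duality need?* Topological min-max theorems such as [13] do not answer it, because they also require intersections of level sets to be connected. We have not found the question in the literature.

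We answer it under the Slater condition, for every compact, connected, triangulable uncertainty set $\mathcal V$. For constraints differentiable in $x\in\mathbb R^n$, the answer is
$$\left\lceil \tfrac12\min\{n,h(\mathcal V)\}\right\rceil ,$$
where $h(\mathcal V)$ is the supremum of the orders of complete graph minors in triangulations of $\mathcal V$. For general convex constraints, the answer is $\lceil n/2\rceil$ when $\dim\mathcal V\ge2$. When $\mathcal V$ is a graph, its maximum over $n$ is the topological bramble number of [1].

The proof uses the two-piece property, which comes from the work of Kuiper and Banchoff on tight submanifolds (see [14]). For polyhedral objects, its relation to complete graphs is known. The graph of a $d$-polytope contains a subdivision of $K_{d+1}$ ([8]), tight polyhedral surfaces obey a Heawood bound ([2]), and similar connectivity conditions on finite graphs are related to minors in [10]. Our maps are merely continuous, and their convex hulls need not be polytopes, so we construct the minors by a different argument. For Carathéodory numbers under connectedness and related assumptions, see [3, 7].

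Section 2 collects definitions and known results. Section 3 proves a Carathéodory theorem for maps with the two-piece property. Section 4 derives surrogate duality and surrogate min-max duality, and Section 5 shows that the numbers of scenarios are optimal.

## 2. Preliminaries

We write $\mathrm{cl}\,A$, $\mathrm{co}\,A$ and $\mathrm{ri}\,A$ for the closure, convex hull and relative interior of $A$. We write $N_A(x)$ for the normal cone and $\partial g(x,v)$ for the subdifferential of $g(\cdot,v)$ at $x$. A function $f:\mathbb R^n\to[-\infty,\infty]$ is upper semicontinuous (usc) and quasiconvex when all sets $\{f<\beta\}$ are open and convex.

An *exposed face* of a compact convex set is the set of minimizers of an affine function on it. An *exposed point* is an exposed face consisting of one point. A compact convex set is the closed convex hull of its exposed points ([17, Theorem 18.7]).

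The empty set counts as connected. A *continuum* is a nonempty compact connected metric space. A decreasing intersection of compact connected sets is connected. A continuum is *triangulable* if it is homeomorphic to a finite simplicial complex. Nonempty compact convex sets and compact connected smooth manifolds are examples.

A graph has a *$K_r$ minor* if it contains $r$ disjoint nonempty connected vertex sets, any two of which are joined by an edge. For a triangulable continuum $\mathcal V$ we define two numbers, which may be infinite.

- The *Hadwiger number* $h(\mathcal V)$ is the supremum of all $r$ such that the graph of some triangulation of $\mathcal V$ has a $K_r$ minor.
- The *bramble number* $b(\mathcal V)$ is the least $k$ such that, for every family of pairwise intersecting continua in $\mathcal V$, some set of at most $k$ points meets all members.

By compactness of $\mathcal V^k$, finite families suffice in the second definition. For graphs, $b$ is the invariant of Amini and Kool [1].

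We have $h\le2$ and $b=1$ for a tree, $h=3$ for a circle, $h\le4$ for subsets of the plane or the sphere, and $h=\infty$ in dimension at least three. For a closed surface, $h$ is the largest $r$ such that $K_r$ embeds in it. By the map color theorem [16], a closed surface of Euler characteristic $\chi$ has
$$h=\left\lfloor \tfrac12\left(7+\sqrt{49-24\chi}\right)\right\rfloor ,$$
except that $h=6$ for the Klein bottle.

We use two further known results.

**Theorem 1.** [9, Theorems VI.1.3.5 and VI.4.4.2] *For $i=1,\dots,m$, let $\mathcal V_i$ be compact, and let $g_i:\mathbb R^n\times\mathcal V_i\to\mathbb R$ be continuous and convex in $x$. Suppose that some $x_0$ satisfies $g_i(x_0,v)<0$ for all $i$ and $v$. Let $F=\{x\mid g_i(x,v)\le0\ \forall i,\ \forall v\in\mathcal V_i\}$ and $\bar x\in F$. Then $N_F(\bar x)$ consists of $0$ and the finite nonnegative combinations of vectors $y\in\partial g_i(\bar x,v)$ with $g_i(\bar x,v)=0$.*

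**Theorem 2.** (Sierpiński; [6, Theorem 6.1.27]) *If a continuum is the union of countably many pairwise disjoint closed sets, then only one of them is nonempty.*

## 3. A Carathéodory theorem

In this section, $M$ is a nonempty compact metric space, $\phi:M\to\mathbb R^d$ is continuous, and $C=\mathrm{co}\,\phi(M)$. A *cap* is a set $\{z\in C\mid a(z)\ge0\}$ with $a$ affine. A nonempty cap has a nonempty preimage.

We assume that $\phi$ has the *two-piece property*: the preimage of every cap is connected. In particular, $M$ is a continuum.

Both parts of the first lemma are standard. The first uses the connectedness argument familiar from [12], and the second is Kuiper's top-set argument (see [14]).

**Lemma 1.** *(i) If two caps intersect, then their preimages intersect.*

*(ii) If $E$ is an exposed face of $C$, then the restriction of $\phi$ to $\phi^{-1}(E)$ has the two-piece property, and the convex hull of its image is $E$.*

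PROOF. (i) Let $a_0,a_1$ define the caps. For $t\in[0,1]$, let $A_t$ be the preimage of the cap defined by $(1-t)a_0+ta_1$. It is nonempty, connected and contained in $A_0\cup A_1$. The sets $\{t\mid A_t\cap A_0\ne\emptyset\}$ and $\{t\mid A_t\cap A_1\ne\emptyset\}$ are nonempty and closed, and they cover $[0,1]$. Hence some $A_t$ meets both of the closed sets $A_0$ and $A_1$, which therefore intersect.

(ii) Write $E=C\cap\{w=0\}$, where $w$ is affine and nonnegative on $C$. The preimage of $E\cap\{a\ge0\}$ is the decreasing intersection, as $t\to\infty$, of the preimages of $C\cap\{a-tw\ge0\}$. So it is connected. A convex combination that lies in $E$ gives positive weight only to points of $E$, which proves the last assertion. ∎

The next lemma shows that one point of $\phi(M)$ lowers the dimension by two.

**Lemma 2.** *Let $\dim C\ge2$ and $y\in\mathrm{ri}\,C\setminus\phi(M)$. Then $y$ lies on a segment joining a point of $\phi(M)$ to a point of an exposed face $E$ with $\dim E\le\dim C-2$.*

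PROOF. For $v\in M$, let $z(v)$ be the point at which the ray from $y$ in the direction $y-\phi(v)$ leaves $C$. The map $z$ is continuous.

Suppose that the assertion fails. Call the exposed faces of codimension one facets. Each $z(v)$ lies in exactly one facet, because a nonempty intersection of two distinct facets is an exposed face of smaller dimension. There are at most countably many facets, since their relative interiors are disjoint open subsets of the relative boundary of $C$. By Theorem 2, $z(M)$ lies in one facet $C\cap\{w=0\}$, where $w\ge0$ on $C$. Since $w(y)>0$, we get $w(\phi(v))>w(y)$ for all $v$. This contradicts $y\in\mathrm{co}\,\phi(M)$. ∎

A *frame of order $r$* consists of continua $X_i\subset M$ $(1\le i\le r)$ and $Y_{ij}\subset M$ $(1\le j<i\le r)$ with the following properties.

(F1) The $X_i$ are pairwise disjoint.

(F2) $Y_{ij}$ meets $X_i$ and $X_j$, and no other $X_l$.

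(F3) $Y_{ij}\cap Y_{i'j'}\subset X_j\cup X_{j'}$ whenever $i\ne i'$.

(F4) Each $X_i$ contains the preimage of a neighborhood, relative to $C$, of an exposed point of $C$.

**Lemma 3.** *If $M$ is a subspace of a triangulable continuum $\mathcal V$ and has a frame of order $r$, then $h(\mathcal V)\ge r$.*

PROOF. For a triangulation $T$ of $\mathcal V$ and a continuum $A$, let $T[A]$ be the union of the closed simplices meeting $A$. It is a connected subcomplex and a neighborhood of $A$.

Choose $T$ so fine that the sets $U_i=T[X_i]$ are pairwise disjoint and $U_l\cap Y_{ij}=\emptyset$ for $l\ne i,j$. By (F3) and compactness, a sufficiently fine subdivision $T'$ of $T$ satisfies
$$T'[Y_{ij}]\cap U_l=\emptyset\quad(l\neq i,j),\qquad T'[Y_{ij}]\cap T'[Y_{i'j'}]\subset U_j\cup U_{j'}\quad(i\ne i').$$
For $j<i$, take a shortest edge path in $T'[Y_{ij}]$ from $U_i$ to $U_j$. Its inner vertices lie in no $U_l$. Add them to the set of vertices of $T'$ in $U_i$. The resulting $r$ vertex sets are disjoint, connected and pairwise adjacent. ∎

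The main step is to enlarge a frame in a face of codimension at least two.

**Lemma 4.** *Let $E$ be an exposed face with $\dim E\le\dim C-2$. If the restriction of $\phi$ to $\phi^{-1}(E)$ has a frame of order $r$, then $\phi$ has a frame of order $r+2$.*

PROOF. Let $X_j$, $Y_{ij}$ be the given frame, and let $p_1,\dots,p_r$ be the exposed points of $E$ given by (F4). They belong to $\phi(M)$, so they are distinct by (F1). Choose affine functions $a_j$ with $a_j(p_j)=0$, $a_j>0$ on $E\setminus\{p_j\}$, and $|a_j|\le1$ on $C$. By compactness, there is $\tau\in(0,1/10]$ such that $a_j+a_l\ge10\tau$ on $E$ for $j\ne l$, and
$$\phi^{-1}(E\cap\{a_j\le\tau^2\})\subset X_j. \tag{1}$$
Put $\sigma=\tau^2/7$ and $\eta=\sigma^2$.

*Step 1: normalization.* Write $E=C\cap\{w=0\}$ with $w$ affine and nonnegative on $C$, and fix $z_0\in C\setminus E$. After multiplying $w$ by a large constant, we have $1+w(z_0)\ge1/\eta$ and, on $C$,
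$$a_j\ge-\eta(1+w),\qquad a_j+a_l\ge10\tau-\eta(1+w)\quad(j\ne l). \tag{2}$$
This is possible because the compact sets $C\cap\{a_j\le-\eta\}$ and $C\cap\{a_j+a_l\le10\tau-\eta\}$ do not meet $E$.

Since $\dim E\le\dim C-2$, there is an affine function $\ell$ that vanishes on $E\cup\{z_0\}$ but not on all of $C$. If $z\in C$ and $w(z)>1$, then the point $z'=p_1+(z-p_1)/w(z)$ of $C$ satisfies $w(z')=1$ and $\ell(z')=\ell(z)/w(z)$. Hence we can multiply $\ell$ by a nonzero constant so that
$$\max\{|\ell(z)|\mid z\in C,\ w(z)\le1\}=1=\ell(z_1)$$
for some $z_1\in C$ with $w(z_1)\le1$. It also follows that $|\ell|\le1+w$ on $C$.

Define functions on $C$ by
$$\alpha_j=\frac{a_j}{1+w},\quad \beta_j=\frac{a_j+w}{1+w}\quad(j\le r),\qquad \beta_{r+1}=\frac1{1+w},\qquad \gamma=\frac{\ell}{1+w}.$$
Then $|\gamma|\le1$, $\alpha_j\ge-\eta$ and $-\eta\le\beta_j\le1$. For $j\le r$ we also have $\beta_j\ge\alpha_j$ and $\beta_j+\beta_{r+1}=1+\alpha_j$. Together with (2), $10\tau\le1$ and $\eta\le\tau$, this gives
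$$\alpha_j+\beta_l\ge9\tau\quad(j\ne l;\ j,l\le r),\qquad \beta_j+\beta_l\ge9\tau\quad(j\ne l;\ j,l\le r+1). \tag{3}$$

*Step 2: the new caps.* Consider the following subsets of $C$:
$$
\begin{aligned}
H_j&=\{\beta_j+\tau\gamma\le\tau^2\}\quad(j\le r+1), & H_{r+2}&=\{\gamma\ge1/3\},\\
P_j&=\{\alpha_j+\sigma\gamma\le\sigma^2\}\quad(j\le r), & Q_j&=\{\beta_j\le2\gamma+\eta\}\quad(j\le r+1).
\end{aligned}
$$
Multiplying the inequalities by $1+w$ shows that these sets are caps. The bounds of Step 1 give
$$\gamma\le2\tau,\ \ \beta_j\le2\tau\ \text{ on }H_j\ \ (j\le r+1),\qquad \gamma\le2\sigma,\ \ \alpha_j\le2\sigma\ \text{ on }P_j. \tag{4}$$
We record six facts.

(a) The $H_j$ are pairwise disjoint, by (3), (4) and $2\tau<1/3$.

(b) $P_j\cap H_l=\emptyset$ for $l\ne j,r+1$, for the same reasons.

(c) $Q_j\cap H_l=\emptyset$ for $l\ne j,r+2$. Indeed, a common point would satisfy $\beta_j+\beta_l\le6\tau+\eta<9\tau$.

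(d) $Q_j\cap P_l\subset H_j$ for all $j,l$. Indeed, on this intersection,
$$\beta_j+\tau\gamma\le(2+\tau)\gamma+\eta\le2(2+\tau)\sigma+\sigma^2\le7\sigma=\tau^2 .$$

(e) The caps $H_{r+1}$, $H_{r+2}$ and $Q_{r+1}$ do not meet $E$. For $j\le r$, the caps $H_j$, $P_j$ and $Q_j$ meet $E$ only inside $\{a_j\le\tau^2\}$. Both statements follow from $w=\ell=0$ on $E$.

(f) For all applicable $j$,
$$p_j\in H_j\cap P_j\cap Q_j,\qquad z_0\in H_{r+1}\cap Q_{r+1}\cap P_j,\qquad z_1\in H_{r+2}\cap Q_j .$$
Here we use $\gamma(z_0)=0$, $\alpha_j(z_0)\le\beta_{r+1}(z_0)\le\eta$, and $\gamma(z_1)\ge1/2$.

*Step 3: the new frame.* Keep the old sets $Y_{ij}$, and put
$$X_j'=X_j\cup\phi^{-1}(H_j)\ \ (j\le r),\qquad X_j'=\phi^{-1}(H_j)\ \ (j=r+1,r+2),$$
$$Y_{r+1,j}=\phi^{-1}(P_j),\qquad Y_{r+2,j}=\phi^{-1}(Q_j).$$
These sets are continua, since for $j\le r$ the two parts of $X_j'$ share the nonempty set $\phi^{-1}(p_j)$.

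All old sets lie in $\phi^{-1}(E)$. By (e) and (1), the preimages of $H_j$, $P_j$ and $Q_j$ meet $\phi^{-1}(E)$ only inside $X_j$ when $j\le r$, and not at all when $j>r$. Therefore (a) gives (F1), (d) gives (F3), and (b) and (c) give the disjointness required in (F2). The intersections required in (F2) follow from (f) and Lemma 1(i).

Finally, the affine inequality defining each $H_j$ is strict at some point of $C$, namely at $p_j$, $z_0$ or $z_1$. It is therefore strict at some exposed point of $C$, which proves (F4). ∎

**Theorem 3.** *Let $\phi$ have the two-piece property, and let $k\ge1$. Assume one of the following conditions:*

*(i) $2k\ge\dim C+1$,*

*(ii) $M$ embeds in a triangulable continuum $\mathcal V$ with $2k\ge h(\mathcal V)$.*

*Then every point of $C$ is a convex combination of $k$ points of $\phi(M)$.*

PROOF. By Lemma 3, it suffices to prove the following claim for all $k\ge0$: if some point of $C$ is not a convex combination of $k$ points of $\phi(M)$, then $\dim C\ge2k$ and $\phi$ has a frame of order $2k+1$.

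For $k=0$, take $X_1=M$. Let $k\ge1$. The convex combinations of $k$ points form a compact set, so this set misses some $y\in\mathrm{ri}\,C$. We have $\dim C\ge2$, since otherwise connectedness gives $\phi(M)=C$. By Lemma 2, $y$ lies between a point of $\phi(M)$ and a point $z$ of an exposed face $E$ with $\dim E\le\dim C-2$.

The point $z$ is not a convex combination of $k-1$ points of $\phi(M)\cap E$. By Lemma 1(ii) and induction, $\dim E\ge2k-2$, and the restriction of $\phi$ has a frame of order $2k-1$. Lemma 4 now proves the claim. ∎

## 4. Surrogate duality and surrogate min-max duality

For $i=1,\dots,m$, let $\mathcal V_i\subset\mathbb R^q$ be a triangulable continuum, and let $g_i:\mathbb R^n\times\mathcal V_i\to\mathbb R$ be continuous and convex in $x$. Let $F$ be the robust feasible set, as in Theorem 1. We assume:

(A1) There is $x_0$ with $g_i(x_0,v)<0$ for all $i$ and all $v\in\mathcal V_i$.

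(A2) For all $i$ and $x$, the *violation set* $\{v\in\mathcal V_i\mid g_i(x,v)>0\}$ is connected.

For each $i$, fix a positive integer $k_i$ satisfying at least one of the following:

(K1) $2k_i\ge n$,

(K2) $2k_i\ge h(\mathcal V_i)$, and $g_i(\cdot,v)$ is differentiable for every $v$,

(K3) $k_i\ge b(\mathcal V_i)$.

For scenarios $v_{ij}\in\mathcal V_i$ and multipliers $\lambda_{ij}\ge0$, where $1\le j\le k_i$, write
$$G_{(v,\lambda)}(x)=\sum_{i=1}^m\sum_{j=1}^{k_i}\lambda_{ij}\,g_i(x,v_{ij}).$$
When all $k_i=1$, the inequality $G_{(v,\lambda)}(x)\le0$ is the surrogate constraint of [18]. We begin with the normal cone.

**Theorem 4.** *Let $\bar x\in F$ and $x^*\in N_F(\bar x)$. Then there exist $(v,\lambda)$ and $y_{ij}\in\partial g_i(\bar x,v_{ij})$ such that*
$$x^*=\sum_{i=1}^m\sum_{j=1}^{k_i}\lambda_{ij}y_{ij},\qquad \lambda_{ij}\,g_i(\bar x,v_{ij})=0\quad\text{for all }i,j.$$

PROOF. By Theorem 1, we may treat the contribution of each constraint separately. We drop the index $i$ and put
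$$M=\{(v,y)\in\mathcal V\times\mathbb R^n\mid g(\bar x,v)=0,\ y\in\partial g(\bar x,v)\}.$$
If $M$ is empty, take zero multipliers. Otherwise $M$ is a nonempty compact set, because $g$ is continuous and $\mathcal V$ is compact. On $M$ we have $\langle y,\bar x-x_0\rangle\ge-g(x_0,v)>0$. Thus
$$\phi(v,y)=\frac{y}{\langle y,\bar x-x_0\rangle}$$
maps $M$ continuously into a hyperplane that does not contain $0$. It suffices to show that every $z\in C=\mathrm{co}\,\phi(M)$ is a convex combination of $k$ points of $\phi(M)$.

First, $W(x)=\{v\mid g(x,v)\ge0\}$ is connected for every $x$. To see this, put $x_t=x_0+t(x-x_0)$. By convexity and (A1), if $g(x_t,v)\ge0$ for some $t>0$, then $g(x_{t'},v)>0$ for all $t'>t$. Hence $W(x)$ is the decreasing intersection, as $t\downarrow1$, of the sets $\mathrm{cl}\{v\mid g(x_t,v)>0\}$. These are connected by (A2).

Next, $\phi$ has the two-piece property. Every affine function on the hyperplane is the restriction of a linear one. So the preimage of a cap has the form $M_d=\{(v,y)\in M\mid\langle y,d\rangle\ge0\}$. The directional derivative of $g(\cdot,v)$ at $\bar x$ along $d$ is the maximum of $\langle y,d\rangle$ over $\partial g(\bar x,v)$. Therefore the projection of $M_d$ to $\mathcal V$ equals
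$$\bigcap_{t>0}W(\bar x+td).$$
These sets decrease as $t\downarrow0$, by convexity and $g(\bar x,v)\le0$. Hence the projection is connected. Since $M_d$ is compact and its fibers are convex, $M_d$ is connected.

Under (K1), apply Theorem 3(i), using $\dim C\le n-1$.

Under (K2), the projection $M\to\mathcal V$ is injective and hence an embedding. Apply Theorem 3(ii).

Under (K3), consider all caps containing $z$. By Lemma 1(i), the projections of their preimages are pairwise intersecting continua. Choose $v_1,\dots,v_k$ meeting them all, and put $D_j=\{\phi(v_j,y)\mid(v_j,y)\in M\}$. Each $D_j$ is compact and convex, and every cap containing $z$ meets $\bigcup_jD_j$. By separation, $z\in\mathrm{co}\bigcup_jD_j$, and at most one point from each $D_j$ is needed. ∎

We now obtain a set containment characterization.

**Theorem 5.** *For $(x^*,\alpha)\in\mathbb R^n\times\mathbb R$, the following are equivalent:*

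*(i) $F\subset\{x\mid\langle x^*,x\rangle\le\alpha\}$,*

*(ii) there exists $(v,\lambda)$ such that $\langle x^*,x\rangle-\alpha\le G_{(v,\lambda)}(x)$ for all $x\in\mathbb R^n$.*

PROOF. Since $G_{(v,\lambda)}\le0$ on $F$, (ii) implies (i).

Assume (i). For $\varepsilon>0$, let $x_\varepsilon$ minimize $q_\varepsilon(x)=\varepsilon\|x-x_0\|^2-\langle x^*,x\rangle$ over $F$. Apply Theorem 4 to $-\nabla q_\varepsilon(x_\varepsilon)\in N_F(x_\varepsilon)$. We obtain $(v^\varepsilon,\lambda^\varepsilon)$ such that $x_\varepsilon$ minimizes $q_\varepsilon+G_{(v^\varepsilon,\lambda^\varepsilon)}$ over $\mathbb R^n$ and $G_{(v^\varepsilon,\lambda^\varepsilon)}(x_\varepsilon)=0$. Thus
$$q_\varepsilon(x)+G_{(v^\varepsilon,\lambda^\varepsilon)}(x)\ge q_\varepsilon(x_\varepsilon)\ge-\alpha\qquad(x\in\mathbb R^n).$$
By (A1) and compactness, there is $c>0$ with $g_i(x_0,\cdot)\le-c$ for all $i$. Taking $x=x_0$ gives $c\sum_{i,j}\lambda^\varepsilon_{ij}\le\alpha-\langle x^*,x_0\rangle$. Hence $(v^\varepsilon,\lambda^\varepsilon)$ converges along some sequence $\varepsilon\downarrow0$, and the limit satisfies (ii). ∎

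The passage to duality follows the separation argument of [18].

**Theorem 6.** *Assume (A1) and (A2), and let each $k_i$ satisfy (K1), (K2) or (K3).*

*(i) For every usc quasiconvex $f:\mathbb R^n\to[-\infty,\infty]$, there exists $(v,\lambda)$ such that*
$$\inf_{x\in F}f(x)=\inf\{f(x)\mid G_{(v,\lambda)}(x)\le0\}.$$

*(ii) A point $\bar x\in F$ minimizes a convex function $f:\mathbb R^n\to\mathbb R$ over $F$ if and only if there exists $(v,\lambda)$ such that $\lambda_{ij}g_i(\bar x,v_{ij})=0$ for all $i,j$ and*
$$f(\bar x)=\min\{f(x)\mid G_{(v,\lambda)}(x)\le0\}.$$

PROOF. Every surrogate set contains $F$. This gives "$\ge$" in (i) and "if" in (ii).

(i) Let $\rho=\inf_Ff$ and $L=\{f<\rho\}$. If $L$ is empty, take $\lambda=0$. Otherwise $L$ is a nonempty open convex set disjoint from $F$. So there is $(x^*,\alpha)$ with $\langle x^*,x\rangle\le\alpha<\langle x^*,y\rangle$ for all $x\in F$ and $y\in L$. Theorem 5 gives a surrogate set disjoint from $L$.

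(ii) If $\bar x$ is a minimizer, choose $x^*\in N_F(\bar x)$ with $-x^*\in\partial f(\bar x)$. With $(v,\lambda)$ from Theorem 4, we have
$$f(\bar x)-f(x)\le\langle x^*,x-\bar x\rangle\le G_{(v,\lambda)}(x)$$
for all $x$. ∎

**Example 1.** Let $\mathcal V$ be the unit circle, $g(x,v)=v_1x_1+v_2x_2-x_3$, and $f(x)=x_3$. Then (A1) and (A2) hold, and the robust value is $0$. Every single scenario gives the value $-\infty$. Two antipodal scenarios with equal positive multipliers give the constraint $x_3\ge0$, in agreement with $\lceil h(\mathcal V)/2\rceil=2$.

Neither (A1) nor (A2) can be omitted.

**Example 2.** The constraint $g(x,v)=\sqrt v\,|x|-v$ on $\mathcal V=[0,1]$, from [18, Example 3], satisfies (A2) but not (A1). Here $F=\{0\}$, while every surrogate set built from finitely many scenarios contains a neighborhood of $0$. So Theorem 6(i) fails for $f(x)=x$.

Next, let $\theta_1,\dots,\theta_n:[0,1]\to[0,1]$ be continuous, with maximum $1$ and disjoint supports. Then $g(x,v)=\sum_l\theta_l(v)x_l-1$ satisfies (A1), and $f(x)=-\sum_lx_l$ has robust value $-n$. Fewer than $n$ scenarios give the value $-\infty$.

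Theorem 5 also applies to uncertainty in the objective function.

**Theorem 7.** *Let $\mathcal U$ be a triangulable continuum. Let $f:\mathbb R^n\times\mathcal U\to\mathbb R$ be continuous, and convex and differentiable in $x$. Suppose that $\{u\mid f(x,u)>t\}$ is connected for all $x\in\mathbb R^n$ and $t\in\mathbb R$. Put $k=\lceil\min\{n+1,h(\mathcal U)\}/2\rceil$. Then for every nonempty convex set $A\subset\mathbb R^n$, there exist $u_j\in\mathcal U$ and $\mu_j\ge0$ with $\sum_{j=1}^k\mu_j=1$ such that*
$$\inf_{x\in A}\max_{u\in\mathcal U}f(x,u)=\inf_{x\in A}\sum_{j=1}^k\mu_jf(x,u_j).$$

PROOF. The inequality "$\ge$" holds for every choice, so we may assume that the left side $\rho$ is finite. Let $\Phi=\max_uf(\cdot,u)$. Separating the epigraph of this finite convex function from $A\times(-\infty,\rho]$ gives an affine function $a$ with $a\le\Phi$ on $\mathbb R^n$ and $a\ge\rho$ on $A$.

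The constraint $f(x,u)-t\le0$ in the variables $(x,t)$ satisfies (A1) and (A2). By Theorem 5, there are $u_j$ and $\mu_j\ge0$ with
$$a(x)-t\le\sum_{j=1}^k\mu_j\,(f(x,u_j)-t)\qquad\text{for all }(x,t).$$
Varying $t$ gives $\sum_j\mu_j=1$. Hence $\sum_j\mu_jf(\cdot,u_j)\ge a\ge\rho$ on $A$. ∎

## 5. The least number of scenarios

Let $m=1$, and let $\mathcal V$ be a triangulable continuum. Define $s(\mathcal V,n)$ as the least $k\ge1$ such that the conclusion of Theorem 6(i) holds, with $k$ scenarios, for every continuous $g:\mathbb R^n\times\mathcal V\to\mathbb R$ that is convex in $x$ and satisfies (A1) and (A2). Define $s_d(\mathcal V,n)$ in the same way for those $g$ that are also differentiable in $x$.

**Theorem 8.** *For every triangulable continuum $\mathcal V$ and every $n\ge1$,*
$$s_d(\mathcal V,n)=\left\lceil\tfrac12\min\{n,h(\mathcal V)\}\right\rceil .$$
*This many scenarios are already needed for a linear objective and a constraint that is affine in $x$.*

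PROOF. The upper bound is Theorem 6. For the lower bound, put $r=\min\{n,h(\mathcal V)\}$. We may assume $r\ge3$. We modify the classical map into a simplex (see [2, 14]) by a penalty term.

Take a triangulation with a $K_r$ minor given by vertex sets $B_1,\dots,B_r$. Since its graph is connected, we can enlarge these sets so that they remain connected and partition all vertices. Let $\theta:\mathcal V\to\mathbb R^r$ be affine on each simplex and send the vertices of $B_l$ to the $l$-th unit vector. Define
$$g(x,v)=\sum_{l=1}^r\theta_l(v)x_l+\max_{i\ne j}\bigl(\theta_i(v)+\theta_j(v)\bigr)-1 .$$
The maximum is at most $1$, and it equals $1$ on all vertices and edges. Hence (A1) holds with $x_0=(-1,\dots,-1)$, and $F=\{x\mid x_1,\dots,x_r\le0\}$.

We check (A2). The function $g(x,\cdot)$ is convex on each simplex. From a relative interior point of a simplex of positive dimension, it is therefore nondecreasing along some segment leading to the boundary of that simplex. Repeating this, we join any point of the violation set, within that set, to a vertex. The vertices in the violation set are those of the sets $B_l$ with $x_l>0$. They induce a connected graph, and $g(x,\cdot)>0$ on its edges. So (A2) holds.

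Let $f(x)=-\sum_{l\le r}x_l$, so that $\inf_Ff=0$. Suppose that $2k<r$, and let $v_1,\dots,v_k$ be any scenarios. For each of them, choose a pair of indices attaining the maximum in $g$. Some index $l\le r$ belongs to none of these pairs. If $v$ is one of the scenarios and $\{i,j\}$ is its pair, then the unit vector $e_l\in\mathbb R^n$ satisfies
$$g(e_l,v)=\theta_l(v)+\theta_i(v)+\theta_j(v)-1\le0 .$$
Thus every surrogate value with $k$ scenarios is at most $f(e_l)=-1$. ∎

**Theorem 9.** *For every triangulable continuum $\mathcal V$, we have $\sup_ns(\mathcal V,n)=b(\mathcal V)$. If $\dim\mathcal V\ge2$, then $s(\mathcal V,n)=\lceil n/2\rceil$ for all $n\ge1$.*

PROOF. The upper bounds follow from Theorem 6.

Let $B_1,\dots,B_n$ be pairwise intersecting continua such that no $k$ points meet them all. We show that $s(\mathcal V,n)>k$. Give $\mathcal V$ the path metric of a triangulation, and put
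$$\delta=\min_{v_1,\dots,v_k}\ \max_l\ \min_j\ \mathrm{dist}(v_j,B_l)>0,$$
$$\theta_l(v)=\max\{0,\,1-\mathrm{dist}(v,B_l)/\delta\},\qquad g(x,v)=\max_l\bigl(\theta_l(v)x_l\bigr)-1 .$$
Then (A1) holds with $x_0=0$. The violation set of $x$ is the union, over all $l$ with $x_l>1$, of the open neighborhoods of $B_l$ of radius $\delta(1-1/x_l)$. These are connected and pairwise intersecting, so (A2) holds.

We have $F=\{x\mid x_l\le1\ \forall l\}$, and $f(x)=-\sum_lx_l$ has robust value $-n$. Given any $k$ scenarios, some $\theta_l$ vanishes at all of them. Then $te_l$ satisfies the surrogate constraint for all $t>0$, and the surrogate value is $-\infty$. This proves the first assertion.

If $\dim\mathcal V\ge2$, a triangle in $\mathcal V$ contains $n$ pairwise crossing segments, no three of which share a point. At least $\lceil n/2\rceil$ points are needed to meet them all, which proves the second assertion. ∎

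The table lists some resulting values.

| $\mathcal V$ | $s_d(\mathcal V,n)$ | $s(\mathcal V,n)$ |
|---|---|---|
| interval, tree | $1$ | $1$ |
| disc, sphere | $\min\{\lceil n/2\rceil,2\}$ | $\lceil n/2\rceil$ |
| projective plane, Klein bottle | $\min\{\lceil n/2\rceil,3\}$ | $\lceil n/2\rceil$ |
| torus | $\min\{\lceil n/2\rceil,4\}$ | $\lceil n/2\rceil$ |
| dimension at least $3$ | $\lceil n/2\rceil$ | $\lceil n/2\rceil$ |

**Remark 1.** For $n\ge3$, conditions (A1) and (A2) guarantee the one-scenario duality of [18] exactly when $\mathcal V$ is a tree, possibly a single point. Indeed, trees have $b=1$. Every other triangulable continuum has a cycle in its graph, and so has $h\ge3$.

**Example 3.** A semi-definite constraint attains the value for the projective plane. Let $x$ range over the symmetric $3\times3$ matrices, so that $n=6$. Let $\mathcal V=\{uu^T\mid u\in\mathbb R^3,\ \|u\|=1\}$, which is a projective plane, and let $g(x,Z)=-\mathrm{Tr}[Zx]$.

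The identity matrix gives (A1). Each nonempty violation set deformation retracts onto the projective space spanned by the negative eigenvectors of $x$, which gives (A2). The function $f(x)=\mathrm{Tr}[x]$ has robust value $0$. Any two scenarios have a common null vector $u\ne0$, and the points $x=-tuu^T$ show that their surrogate value is $-\infty$. So three scenarios are needed. By Theorem 8, no differentiable convex constraint on this uncertainty set that satisfies (A1) and (A2) needs more, in any number of variables.

## 6. Conclusion

We replaced concavity in the uncertain parameter by connectedness of the violation sets, under the Slater condition and on triangulable continua. For differentiable constraints, the exact number of scenarios needed for surrogate duality is $\lceil\min\{n,h(\mathcal V)\}/2\rceil$. On each compact surface, this is bounded independently of the number of decision variables. For nondifferentiable constraints, such a bound exists only when the uncertainty set is a graph, and the best one is then its bramble number.
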